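# Identification and minimax estimation of the cure probability in latent-state models when follow-up is insufficient and cure status is known with error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonparametric estimators of the cure probability need follow-up to outlast the event times of the uncured. We show that this requirement can be dropped when some censored subjects are labelled as cured, even if uncured subjects are mislabelled at unknown rates. We assume that censoring is conditionally independent, that one unknown Markov jump process with bounded jump rates and an unknown clock drives both event and label, and that the long-run probability of labelling a cured subject is known. The shape of the survival curve is left free. Informative labels then identify the cure probability from any window in which events overlap with continuously distributed censoring times. We next consider latent lesions with an unknown count distribution, detected independently with an unknown probability, and one covariate of smoothness $\beta$. Under regularity conditions the minimax exponent is $\min\{\omega/2,\beta/(2\beta+1)\}$, where $\omega$ is an explicit harmonic measure. If $\omega>2\beta/(2\beta+1)$, the minimax rate is the same as when every cure status is observed.

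## 1 Introduction

In many survival studies a part of the population will never have the event. The size of this cured part is often the quantity of main interest. It is also hard to learn, because it describes what happens after the study has ended.

The mixture cure model goes back to Boag (1949). Maller and Zhou (1992) estimate the cure probability by the final height of the Kaplan–Meier curve. Xu and Peng (2014) and López-Cheda et al. (2017) do the same with the conditional estimator of Beran (1981). These methods need *sufficient follow-up*: no event can occur after the largest possible censoring time. Otherwise, the available remedies restrict the survival function. They impose a parametric form or a regression structure (Li et al., 2001; Hanin and Huang, 2014), or an extreme value model for the tail (Escobar-Bach and Van Keilegom, 2019; Beirlant et al., 2025).

Some studies record more than times and censoring indicators. A patient who leaves without relapse may be examined and declared free of disease. Laska and Meisner (1992) and Betensky and Schoenfeld (2001) studied observed cures without covariates. Safari, López-de-Ullibarri and Jácome (2021), the starting point of this paper, treated cure labels on censored subjects nonparametrically with a covariate. They trace the identifiability problem to missing cure information, but their results concern the bias and variance of a survival estimator, and their labels are always correct. Wu et al. (2014) allow a fallible test in a logistic/Cox model, and Karakatsoulis (2024) models the time at which cure is recognised. Both report gains in precision.

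We ask whether such labels can replace sufficient follow-up. With a perfect test the answer is immediate. Real tests miss residual disease, however, and a label given at exit can never be checked against the subject's later history. We obtain three results, all under conditionally independent censoring and a known long-run labelling probability for the cured.

1. In a latent Markov model that leaves the survival curve free, informative labels identify the cure probability from arbitrarily short follow-up, provided events overlap with continuously distributed censoring times (Theorem 1). No covariate is needed.
2. In a model with independently detected latent lesions and one covariate, we determine the minimax exponent under regularity conditions (Theorem 2). It is the smaller of an extrapolation exponent and the usual smoothing exponent, so the two difficulties do not compound.
3. In the same lesion model, a polynomial rate remains attainable when the detection probability is any function of the lesion count that is bounded away from zero among the uncured (Theorem 3).

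Several ingredients are borrowed. The latent process extends the phase-type cure model of Bladt and Yslas (2026). The lesion model is that of Yakovlev and Tsodikov (1996), with a general count as in Rodrigues et al. (2009). In its simplest case our argument is the depletion method of Leslie and Davis (1939). Removing an unknown clock by comparing two curves is familiar from Elbers and Ridder (1982). Fractional exponents in noisy analytic continuation are studied by Demanet and Townsend (2019) and Trefethen (2020), and Polyanskiy et al. (2017) use related arguments for minimax bounds. In our problem the argument of the analytic function is itself unobserved, and the function varies with a covariate.

Section 2 presents the model, the estimator and the results. Section 3 discusses their limits. Assumptions and proofs are in the Appendix.

## 2 Mixture cure model when cure status is known with error

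### 2.1 Model notation

Let $Y\in(0,\infty]$ be the event time, $C$ the censoring time and $X$ a covariate. Follow-up ends at a fixed time $\tau$, so $C\le\tau$. Write
$$S(t\mid x)=P(Y>t\mid X=x)=q(x)+\{1-q(x)\}S_0(t\mid x),$$
where $q(x)=P(Y=\infty\mid X=x)$ is the cure probability and $S_0$ is the latency. We observe $n$ independent copies of $(X,T,\delta,L)$. Here $T=\min(Y,C)$, $\delta=\mathbf 1(Y\le C)$, and $L=1$ if the subject is censored and labelled as cured. Otherwise $L=0$.

Given $X=x$, the disease is a time-homogeneous Markov jump process $(Z_s)$ with bounded jump rates on an arbitrary measurable space. State $z$ carries a hazard $\psi(z)\in[0,\infty)$ and a probability $\rho(z)$ of appearing cured. The process runs on a continuous nondecreasing clock $\Gamma(t\mid x)\in[0,\infty]$, with $\Gamma(0\mid x)=0$, $\Gamma(\tau\mid x)<\infty$ and $\Gamma(\infty\mid x)=\infty$. We assume that $C$ is independent of $(Y,Z)$ given $X$, and that
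$$
\begin{aligned}
P(Y>t\mid Z,X=x)&=\exp\Big\{-\int_0^{\Gamma(t\mid x)}\psi(Z_s)\,ds\Big\},\\
P(L=1\mid X,Y,C,Z)&=\pi(C,X)\,\rho(Z_{\Gamma(C\mid X)})\,\mathbf 1(Y>C).
\end{aligned}\tag{1}
$$
The function $\pi\in(0,1]$ is known. For instance, it may be the design probability of being examined, multiplied by a known specificity. The state space, initial law, jump rates, $\psi$, $\rho$ and $\Gamma$ are unknown and may all depend on $x$.

Model (1) includes the following situations.

* **Frailty.** $Z$ is constant in time with any law on $[0,\infty)$, $\psi(z)=z$, and $\rho$ is any function with $\rho(0)=1$.
* **Progressive disease.** The disease passes through stages and becomes easier to detect as relapse approaches.
* **Correct but delayed labels.** $\rho$ indicates an absorbing state, "recognised as cured", which every cured subject eventually reaches.

Taking a frailty $Z\in\{0,1\}$ and $\Gamma=-\log S_0$ shows that every continuous latency with $S_0(\tau\mid x)>0$ is allowed. The model restricts only how the labels relate to the events.

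The *lesion model* is the frailty model in which $Z$ is a count $N\in\{0,1,2,\dots\}$. In that model we put
$$g_x(z)=E(z^N\mid X=x),\qquad e_x(z)=E\{\rho(N)z^N\mid X=x\},\qquad u(t\mid x)=e^{-\Gamma(t\mid x)}.$$
Thus $u(t\mid x)$ is the probability that a given lesion is still silent at $t$, $S=g_x(u)$, and $q(x)=g_x(0)$. Detection is called *independent* if $\rho(j)=r(x)^j$, where $r(x)$ is the unknown probability of missing one lesion.

### 2.2 Identifiability

Fix $x$ and define, with expectations conditional on $X=x$,
$$U(s)=E\,e^{-\int_0^s\psi(Z_y)dy},\qquad V(s)=E\big\{e^{-\int_0^s\psi(Z_y)dy}\rho(Z_s)\big\}.$$
We call $k_x=V\circ U^{-1}$ the *label curve*, and set $k_x(v)=v$ for $v\le q(x)$. The observable labelling rate
$$Q(t\mid x)=P(L=1\mid \delta=0,T=t,X=x)/\pi(t,x)$$
satisfies
$$S(t\mid x)\,Q(t\mid x)=k_x\{S(t\mid x)\}.\tag{2}$$
The clock has disappeared from (2), so the data trace an arc of the label curve. In the lesion model, $k_x=e_x\circ g_x^{-1}$ on $[q(x),1]$.

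Assumption 1 says that the labels are informative and that cured subjects appear cured in the long run. Assumption 2 asks that censoring times be spread over a period in which events occur.

**Theorem 1.** *In model (1), under Assumptions 1 and 2, $k_x$ is real analytic on $(q(x),1)$. It satisfies $k_x(v)<v$ there, and $k_x(v)\to q(x)$ as $v\downarrow q(x)$. Two such models with the same $\pi$ and the same law of $(T,\delta,L)$ given $X=x$ have the same label curve and the same cure probability $q(x)$. They also have the same latency at every $t$ with $P(C\ge t\mid X=x)>0$.*

The cure probability is therefore the point at which the continued arc first meets the diagonal. For example, if $N\in\{0,1\}$ and $\rho(1)=r$, the arc lies on the line $k(v)=q+r(v-q)$. Two of its points determine $q$ and $r$.

**Proposition 1.** *Consider lesion models with independent detection, $0<r(x)<1$ and $P(N=1\mid X=x)>0$. In this class the label curve determines $r(x)$ and the conditional law of $N$. Both are therefore identified under Assumption 2.*

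Some knowledge of how the cured are labelled is indispensable.

**Proposition 2.** *If $\pi$ is an unknown constant, or if the labels are discarded, $q(x)$ is not identified. This holds even when $N\in\{0,1\}$ and no uncured subject is ever labelled.*

### 2.3 Proposed estimator

From now on we work in the lesion model with $X\in[0,1]$, and estimate $q(x_0)$ at a point $x_0\in(0,1)$. Assumptions 3–5 bound the design, the hazard and the lesion distribution by constants $c$ and $M$. In particular, $P(N=0\mid X)$, $P(N=1\mid X)$ and the probability of detecting disease are at least $c$. They also involve three parameters:

* an integer $\beta\ge1$, the number of derivatives of $g_x$ and $e_x$ in $x$;
* a number $R\ge1$ with $E(R^N\mid X)\le M$, where $R=1$ leaves only a bound on the mean of $N$;
* a number $u_*\in(0,1)$ with $u(\tau\mid x_0)\le u_*$, which measures the insufficiency of follow-up.

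Assumption 6 adds independent detection.

We estimate a twice integrated version of the label curve,
$$A_x(v)=\int_v^1(y-v)k_x(y)\,dy,\qquad\text{so that } A_x''=k_x .$$
Let $\Phi_v(s)=\int_0^s y(y-v)_+dy$. By (2),
$$A_x(v)=-\int_0^\tau Q(t\mid x)\,d\Phi_v\{S(t\mid x)\},\qquad v\ge S(\tau\mid x).\tag{3}$$

**Step 1.** Split the sample into halves. Divide $[0,1]$ into $\lceil\sqrt n\rceil$ equal bins $I_b$. Divide $(0,\tau]$ into cells $(t_{j-1},t_j]$ of length $\Delta_n=\tau/\lceil\sqrt n/\log^2n\rceil$.

**Step 2.** From the first half, compute the product-limit estimator $\widehat S_b$ in each bin. From the second half, compute the average $\widehat Q_{bj}$ of $L/\pi(T,X)$ over the subjects of bin $b$ censored in cell $j$. Empty averages are zero, and $\widehat S_b=1$ in an empty bin.

**Step 3.** For $x\in I_b$, put
$$\widehat A_x(v)=\sum_j\widehat Q_{bj}\big[\Phi_v\{\widehat S_b(t_{j-1})\}-\Phi_v\{\widehat S_b(t_j)\}\big].$$

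**Step 4.** Let $K$ be a bounded kernel on $[-1,1]$ with integral one and vanishing moments of orders $1,\dots,\beta-1$, and let $K_h=K(\cdot/h)/h$. Use all the bandwidths $h_l=2^{-l}h_*$, $0\le l\le l_n$, where $l_n$ is the first index with $h_{l_n}\le n^{-1/(2\beta+1)}$. Put
$$\widehat{\mathcal A}_l(v)=\int K_{h_l}(x-x_0)\widehat A_x(v)\,dx,\qquad s_l=(nh_l)^{-1/2}+\Delta_n .$$

**Step 5.** Let $\Theta$ be the set of families $\theta=(g_x,e_x)_{x\in[0,1]}$ that satisfy Assumption 5, and Assumption 6 when it is imposed. Define $\mathcal A^\theta_l$ as in Step 4, using the functions $A_x$ of $\theta$. With $x_0\in I_{b_0}$ and $\widehat v=\min\{1,\widehat S_{b_0}(\tau)+2\eta\}$, let
$$D(\theta)=\sum_{l=0}^{l_n}\frac{1}{(l_n-l+1)^2s_l}\int_{\widehat v}^1\big|\widehat{\mathcal A}_l(v)-\mathcal A_l^\theta(v)\big|\,dv .$$
Fix a sequence dense in $\Theta$ for uniform convergence on $[0,1]^2$. Let $\widehat\theta$ be its first element with $D(\widehat\theta)\le\inf_\Theta D+1$. The estimator is $\widehat q=\widehat g_{x_0}(0)$.

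The constants $\eta$ and $h_*$ are supplied by Lemma 5 and do not depend on $n$.

In Step 2, labelled subjects leave the risk set when they are censored. Safari et al. (2021) keep them in it. Under the present sampling scheme the ordinary risk set already gives the correct hazard, and keeping them would bias it downwards.

### 2.4 Asymptotic results

Let $\mathbb D_R=\{z\in\mathbb C:|z|<R\}$. Let $\omega(u,R)$ be the harmonic measure of the segment $[u,1]$ in $\mathbb D_R\setminus[u,1]$, seen from $0$. Equivalently, it is the probability that planar Brownian motion started at $0$ hits $[u,1]$ before leaving $\mathbb D_R$.

**Theorem 2.** *Let $\mathcal P$ be the class of lesion models with independent detection that satisfy Assumptions 3–6. Put $\omega=\omega(u_*,R)$ and*
$$\mathcal R_n=\inf_{\widetilde q}\sup_{\mathcal P}E|\widetilde q-q(x_0)|,$$
*where the infimum is over all estimators.*

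*(i) For every $0<w<\omega$ there are $\eta$ and $h_*$ such that*
$$\sup_{\mathcal P}E|\widehat q-q(x_0)|=O\big(n^{-\beta/(2\beta+1)}+n^{-w/2}\log^5n\big).\tag{4}$$

*(ii) Suppose that $c$ is small enough and $M$ large enough, depending only on $R$ and $\tau$. For every $w>\omega$ there is $c'>0$ such that, for large $n$,*
$$\mathcal R_n\ge c'\big(n^{-\beta/(2\beta+1)}+n^{-w/2}\big).$$

*For such $c$ and $M$, therefore,*
$$\lim_{n\to\infty}\frac{-\log\mathcal R_n}{\log n}=\min\Big\{\frac\omega2,\frac{\beta}{2\beta+1}\Big\},$$
*and $\mathcal R_n\asymp n^{-\beta/(2\beta+1)}$ if $\omega>2\beta/(2\beta+1)$.*

The next result drops independent detection.

**Theorem 3.** *Let $\mathcal P$ be the class of lesion models that satisfy Assumptions 3–5. There is $\omega_0=\omega_0(c,M,u_*)>0$ such that (4) holds for every $0<w<\omega_0$, with suitable $\eta$ and $h_*$. For fixed $c$ and $M$, $\omega_0\to1$ as $u_*\to0$. In particular, the rate $n^{-\beta/(2\beta+1)}$ is attained for all $u_*$ below a positive threshold.*

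### 2.5 Effect of insufficient follow-up

Lemma 2 gives $\omega(u,R)$ as a ratio of elliptic integrals. When only the mean of $N$ is bounded,
$$\omega(u,1)=\frac2\pi\arcsin\frac{1-u}{1+u},\tag{5}$$
where $\pi$ denotes the circle constant. For $\beta=2$ and $R=1$, Theorem 2 gives the following exponents.

| $u_*$ | 0.5 | 0.2 | 0.1 | 0.05 | $\le0.025$ |
|---|---|---|---|---|---|
| Minimax exponent | 0.108 | 0.232 | 0.305 | 0.360 | 0.400 |

Lemma 2 also shows that $\omega(u,R)\to1$ as $R\to\infty$. This has the following consequence.

**Corollary 1.** *For every $u_*<1$ and $\beta$ there is $R_0$ such that, under Assumptions 3–6 with $R>R_0$, the suitably tuned estimator has maximal risk $O(n^{-\beta/(2\beta+1)})$.*

Thus, for sufficiently light-tailed counts and independent detection, arbitrarily short follow-up with an uncalibrated test gives the rate of a regression on the true cure indicators. Poisson and bounded counts meet the tail condition for every $R$, with a suitable $M$.

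The use of many bandwidths explains the minimum in Theorem 2. The difference between the kernel averages at bandwidths $h$ and $2h$ has size $h^\beta$ throughout a complex domain. Extrapolating this difference alone costs about $h^{\beta(1-\omega)}(nh)^{-\omega/2}$. This expression is monotone in $h$, so either the largest or the smallest bandwidth determines the rate.

## 3 Discussion

Cure labels can do more than reduce a variance. In model (1) they identify a quantity that the times and censoring indicators alone do not. The error rates among the uncured need not be known, because the observed events deplete the uncured and so calibrate the test.

Two assumptions carry this conclusion. One is the known labelling probability of the cured, which Proposition 2 shows cannot simply be removed. The other is that a single clock governs both detectability and relapse. It would fail if the diagnostic procedure changed in an unknown way during follow-up.

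The results have further limits. We prove no rate for the general Markov model, and we do not claim that the exponent in Theorem 3 is sharp. When $\omega\le2\beta/(2\beta+1)$, Theorem 2 determines the risk only up to a factor $n^{o(1)}$. The estimator uses the constants of the class, and $h_*$ comes from a compactness argument. The constants in the risk bounds may be very large when follow-up is short. We have not studied computation or finite-sample behaviour.

## Appendix

Theorem 1 uses the first two assumptions, at the given $x$.

**Assumption 1.** $U-V$ is not identically zero on $(0,\infty)$, and $U(s)-V(s)\to0$ as $s\to\infty$.

In a frailty model this holds if $\rho(0)=1$ and $P\{\rho(Z)<1\mid X=x\}>0$.

**Assumption 2.** The law of $S(C\mid x)$ given $X=x$ is not purely atomic.

This holds if $C$ has a positive density on an interval where $S(\cdot\mid x)$ is absolutely continuous and not constant.

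The remaining assumptions concern the lesion model, with constants $0<c<1<M$.

**Assumption 3.** $X$ has a density on $[0,1]$ with values in $[c,M]$, and $\pi\ge c$. For all $x$, $P(C=\tau\mid X=x)\ge c$, and $P(s<C\le t\mid X=x)\ge c(t-s)$ for $0\le s<t\le\tau$.

**Assumption 4.** On $[0,\tau]$, $Y$ has a conditional hazard $\lambda(t\mid x)\le M$ with $|\lambda(t\mid x)-\lambda(t\mid x')|\le M|x-x'|$. Moreover $u(\tau\mid x_0)\le u_*$.

**Assumption 5.**

(i) For every $x$, $g_x(0)\ge c$, $g_x'(0)\ge c$, $g_x'(1)\le M$ and $g_x(R)\le M$. Also $\rho(0)=1$, and $\rho(j)\le1-c$ for $j\ge1$.

(ii) The derivatives of $g_x(z)$ and $e_x(z)$ in $x$ of orders up to $\beta$ exist, are continuous, and are bounded in modulus by $M$ on $[0,1]\times\mathbb D_R$.

**Assumption 6.** $\rho(j)=r(x)^j$ with $c\le r(x)\le1-c$.

We use two classical inequalities.

* *Two-constants theorem* (Ransford, 1995, Section 4.3). Let $F$ be analytic on a bounded domain $\Omega$, with $|F|\le1$. If $|F|\le\varepsilon$ on a segment $I\subset\Omega$, then $|F(z)|\le\varepsilon^{H(z)}$, where $H$ is the harmonic measure of $I$ in $\Omega\setminus I$.
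* *Interpolation inequality* (Nirenberg, 1959). On a fixed compact interval, for $j\ge3$,
$$\|B''\|_\infty\lesssim\|B\|_1^{1-3/(j+1)}\|B^{(j)}\|_\infty^{3/(j+1)}+\|B\|_1 .\tag{A1}$$

The symbol $\lesssim$ hides constants that do not depend on $n$, on the bandwidth index, or on the member of the class.

### Identifiability

**Lemma 1.** *For bounded measurable $\varphi\ge0$, let $U_\varphi(s)=E\{e^{-\int_0^s\psi(Z_y)dy}\varphi(Z_s)\}$. On $(0,\infty)$ this function is real analytic, and it is either strictly positive or identically zero. If $U$ is not constant, then $U'<0$ on $(0,\infty)$.*

*Proof.* Since the jump rates are bounded, $Z$ can be represented as a Markov chain $(\zeta_j)$ that steps at the points of an independent Poisson process of some rate $\mu>0$. Hence
$$U_\varphi(s)=\sum_{j\ge0}e^{-\mu s}\frac{(\mu s)^j}{j!}\,E\Big[\exp\Big\{-s\sum_{i=0}^j\xi_{ji}\psi(\zeta_i)\Big\}\varphi(\zeta_j)\Big],$$
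where $\xi_{j0},\dots,\xi_{jj}$ are uniform spacings independent of the chain. Each expectation is analytic and bounded by $\sup\varphi$ on $\operatorname{Re}s>0$. The series therefore converges locally uniformly there. For real $s>0$, the $j$th term is positive exactly when $E\varphi(\zeta_j)>0$, a condition that does not involve $s$.

For $s<s'$ we have $U(s)-U(s')\ge\int_s^{s'}U_{\min(\psi,1)}$, so $-U'\ge U_{\min(\psi,1)}$. If the right side vanishes identically, then $\psi(Z_y)=0$ almost surely for each $y$, and $U$ is constant. ∎

**Proof of Theorem 1.** We omit $x$. By Assumption 2, $U$ is not constant. By Lemma 1 it is an analytic diffeomorphism of $(0,\infty)$ onto $(q,1)$, so $k$ is analytic on $(q,1)$. Since $U-V=U_{1-\rho}$, Lemma 1 and Assumption 1 give $k(v)<v$ on $(q,1)$ and $k(q+)=q$.

Consider a second model, marked by tildes, with the same observed law. Independent censoring gives $S(t)=\widetilde S(t)$ whenever $P(C\ge t)>0$. Also $Q(C)=\widetilde Q(C)$ almost surely. By (2) and Assumption 2, $k=\widetilde k$ on an uncountable subset of $(\max(q,\widetilde q),1)$. That subset has an accumulation point inside the interval, so the curves agree on the whole interval.

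If $q<\widetilde q$, letting $v\downarrow\widetilde q$ gives $k(\widetilde q)=\widetilde q$. This contradicts $k(v)<v$ on $(q,1)$. By symmetry $q=\widetilde q$, and hence $k=\widetilde k$. Finally, $S_0=(S-q)/(1-q)$. ∎

**Proof of Proposition 1.** This is the classical uniqueness argument for Schröder's equation. Suppose that $(g,r)$ and $(\widetilde g,\widetilde r)$ have the same curve. Its largest fixed point is $g(0)=\widetilde g(0)$, and its right derivative there is $r=\widetilde r$. The map $W=\widetilde g^{-1}\circ g$ on $[0,1]$ satisfies $W(ru)=rW(u)$ and is differentiable at $0$. Therefore
$$W(u)=\lim_{j\to\infty}r^{-j}W(r^ju)=W'(0)u .$$
Since $W(1)=1$, $W$ is the identity. ∎

**Proof of Proposition 2.** Let $0<q<1$, $N\in\{0,1\}$, $\rho(0)=1$ and $\rho(1)=0$. The observed law depends only on the censoring law, on $S$ over $[0,\tau]$, and on $\pi q$. For any $\widetilde q\in[\pi q,S(\tau))$, take $\widetilde\pi=\pi q/\widetilde q$ and $\widetilde u=(S-\widetilde q)/(1-\widetilde q)$ on $[0,\tau]$. Let $\widetilde u$ decrease to zero afterwards. The observed law is unchanged. ∎

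### The harmonic measure

**Lemma 2.** *For $0<\alpha<\alpha'\le1$, the harmonic measure of $[\alpha,\alpha']$ at $0$ in the slit unit disc is $J(0)/J(\alpha)$, where*
$$J(y)=\int_{-1}^y\{(\alpha-z)(\alpha'-z)(1-\alpha z)(1-\alpha'z)\}^{-1/2}dz .$$
*It is continuous in $(\alpha,\alpha')$, and equals $\omega(u,R)$ at $(u/R,1/R)$. Moreover (5) holds, and $\omega(u,R)\to1$ as $R\to\infty$.*

*Proof.* Continue $J$ to the upper half-disc. Its differential is purely imaginary along the semicircle and along $(\alpha,\alpha')$, and real along the rest of the diameter. So $\operatorname{Re}J$, which is bounded, vanishes on the semicircle, equals $J(\alpha)$ on the slit, and extends harmonically by reflection. This proves the formula, and continuity follows from it.

At $(\alpha,\alpha')=(u/R,1/R)$ we have $J(0)\to\infty$ as $R\to\infty$, while $J(\alpha)-J(0)$ stays bounded. Hence $\omega(u,R)\to1$.

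For (5), put $a=(1-u)/(1+u)$. The map $z\mapsto[\{(1-z)/(1+z)\}^2-a^2]^{1/2}$ sends the slit disc to the right half-plane, the slit to $[-ia,ia]$, and $0$ to $(1-a^2)^{1/2}$. From that point the segment subtends the angle $2\arcsin a$. ∎

### Upper bounds

Let $\mathcal F$ be the set of pairs $f=(g,e)$ satisfying Assumption 5(i). Let $\mathcal F_{\rm ind}$ be the subset satisfying Assumption 6. Give both the distance
$$\|f-\widetilde f\|=\sup_{[0,1]}|g-\widetilde g|+\sup_{[0,1]}|e-\widetilde e| .$$
The bound on the mean makes the laws of $N$ tight, so both sets are compact. Since $|g|,|e|\le M$ on $\mathbb D_R$, convergence in this distance implies locally uniform convergence on $\mathbb D_R$.

Setting $g^{-1}(v)=0$ for $v\le g(0)$, the label curve of $f$ is $k_f(v)=v-(g-e)\{g^{-1}(v)\}$. On $[0,1]$ we have $c\le g'\le M$ and $0\le e'\le(1-c)g'$. Hence $k_f$ is 1-Lipschitz, and
$$\sup_v|k_f(v)-k_{\widetilde f}(v)|\lesssim\|f-\widetilde f\|,\qquad v-k_f(v)\ge c\{v-g(0)\}.\tag{A2}$$

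**Lemma 3.** *Suppose Assumptions 3–5 hold and $[x_0-h_*,x_0+h_*]\subset[0,1]$. Let $\theta$ be the true parameter. For $0\le l\le l_n$ and $\sup_{|x-x_0|\le h_*}S(\tau\mid x)\le v\le1$,*
$$E|\widehat{\mathcal A}_l(v)-\mathcal A_l^\theta(v)|\lesssim s_l .$$
*Also $E\{\widehat S_{b_0}(\tau)-S(\tau\mid x_0)\}^2\lesssim n^{-1/2}$.*

*Proof.* Condition on the bin of every subject. In the second half, condition also on who is censored in each cell. By Chernoff's bound, outside an event of probability $O(n^{-1})$, every bin has $n_b\gtrsim\sqrt n$ first-half subjects and every $\widehat Q_{bj}$ averages $\gtrsim\log^2n$ terms. Since $0\le\widehat A_x\le1/c$, the exceptional event can be ignored. Under this conditioning, different bins are independent, as are the two halves.

*The product-limit estimator.* In bin $b$ the events have hazard $\lambda_b(t)=E\{\lambda(t\mid X)\mid T\ge t,X\in I_b\}$. By Assumption 4, $S_b=\exp(-\int\lambda_b)$ is within $O(n^{-1/2})$ of $S(\cdot\mid x)$ for $x\in I_b$.

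Let $Y_b(t)$ be the number at risk and $T_b$ the largest observed time. By Duhamel's identity (Andersen et al., 1993, Section IV.3), $\widehat S_b(t)/S_b(t\wedge T_b)-1$ is a centred martingale with variance
$$E\int_0^{t\wedge T_b}\Big\{\frac{\widehat S_b(s-)}{S_b(s)}\Big\}^2\frac{\lambda_b(s)}{Y_b(s)}\,ds .$$
We have $P(T=\tau\mid X)\ge c^2$. So $Y_b(\tau)\ge c^2n_b/2$, except with probability exponentially small in $\sqrt n$. It follows that
$$|E\widehat S_b(t)-S(t\mid x)|+E\{\widehat S_b(t)-S(t\mid x)\}^2\lesssim n^{-1/2},\qquad t\le\tau,\ x\in I_b.\tag{A3}$$
This proves the last assertion of the lemma.

The drop of $\widehat S_b$ over a cell is at most the number of events in the cell divided by $Y_b(\tau)$. That number is binomial with mean at most $Mn_b\Delta_n$, and $n_b\Delta_n\gtrsim1$. Thus
$$E\{\widehat S_b(t_{j-1})-\widehat S_b(t_j)\}^2\lesssim\Delta_n^2.\tag{A4}$$

*The labels.* By (2), (A2) and Assumptions 4 and 5, $Q$ is Lipschitz in $(t,x)$. The $\widehat Q_{bj}$ are independent, with variances $\lesssim(\sqrt n\Delta_n)^{-1}$. Their means $Q_{bj}$ are weighted averages of $Q$ over $(t_{j-1},t_j]\times I_b$. So $|Q_{bj}-Q|\lesssim\Delta_n$ on that rectangle, and $\sum_j|Q_{b,j+1}-Q_{bj}|\lesssim1$.

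Let $\bar A_b$ be $\widehat A_x(v)$ with $\widehat Q_{bj}$ replaced by $Q_{bj}$. The difference $\widehat A_x(v)-\bar A_b$ is centred. By (A4), its variance is
$$\lesssim\Delta_n^{-1}\,\Delta_n^2\,(\sqrt n\Delta_n)^{-1}=n^{-1/2}.$$
Summation by parts gives $\bar A_b=\sum_j\gamma_j\Phi_v\{\widehat S_b(t_j)\}$, with nonrandom $\gamma_j$ and $\sum|\gamma_j|\lesssim1$. The derivative of $\Phi_v$ is bounded and Lipschitz, uniformly in $v$. By (A3), $\bar A_b$ has variance $O(n^{-1/2})$, and its mean is within $O(n^{-1/2})$ of $\sum_j\gamma_j\Phi_v\{S(t_j\mid x)\}$. By (3), this sum is within $O(\Delta_n)$ of $A_x(v)$.

Thus $\widehat A_x(v)$ has bias $O(\Delta_n)$ and variance $O(n^{-1/2})$. The kernel average gives bin $b$ the weight $\int_{I_b}K_{h_l}(x-x_0)dx$, and the squares of these weights sum to $O\{(\sqrt nh_l)^{-1}\}$. Its bias is therefore $O(\Delta_n)$ and its variance is $O\{(nh_l)^{-1}\}$. ∎

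The next lemma continues nearby label curves to a common complex domain. Care is needed because $g^{-1}$ may have branch points.

**Lemma 4.** *There is $\omega_0(c,M,u_*)>0$, tending to $1$ as $u_*\to0$, with the following property. Suppose that either*

* *$\mathcal H=\mathcal F_{\rm ind}$ and $0<w<\omega(u_*,R)$, or*
* *$\mathcal H=\mathcal F$ and $0<w<\omega_0$.*

*Then there is $\eta>0$ with $g(u_*)+4\eta<1$ on $\mathcal H$, such that for all $f_0=(g_0,e_0)$ and $\widetilde f_0$ in $\mathcal H$ with the same label curve there exist:*

* *numbers $0<\varrho<y_0<y_1$ and a bounded domain $\Omega$ containing $[0,y_1]$ and $\{|z|\le\varrho\}$;*
* *an analytic function $\chi$ on $\Omega$, real with positive derivative on $[-\varrho,y_1]$, with $\chi(0)=g_0(0)$, $\chi(y_0)\ge g_0(u_*)+4\eta$ and $\chi(y_1)<1$;*
* *a neighbourhood $\mathcal U$ of $\{f_0,\widetilde f_0\}$ in $\mathcal H$.*

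*These satisfy the following.*

*(a) For $f=(g,e)\in\mathcal U$ there is an analytic $W_f$ on $\Omega$ with $g\circ W_f=\chi$, depending continuously on $f$. Its values lie in a fixed compact subset of $\mathbb D_R$, and $|g'\circ W_f|$ is uniformly bounded below. For $z\in[-\varrho,y_1]$ with $\chi(z)\ge g(0)$, we have $e\{W_f(z)\}=k_f\{\chi(z)\}$.*

*(b) If $F$ is analytic on $\Omega$ and $|F|\le1$, then $|F(z)|\le(\max_{[y_0,y_1]}|F|)^w$ for $|z|\le\varrho$.*

*Proof.* For (b), it is enough that the harmonic measure of $[y_0,y_1]$ at $0$ exceed $w$. Continuity and the two-constants theorem then give (b) for small $\varrho$.

*Independent detection.* By Proposition 1, $f_0=\widetilde f_0$. By Lemma 2, choose $u_*<y_0<y_1<1$ and $R'\in(y_1,R)$ so that the harmonic measure $H$ of $[y_0,y_1]$ in the slit disc $\mathbb D_{R'}$ has $H(0)>w$. The points $y_0,y_1$ do not depend on $f_0$. Put $4\eta=c(y_0-u_*)$ and $\chi=g_0$. Then $g(u_*)+4\eta\le g(y_0)<1$ on $\mathcal H$.

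Increase $R'$ slightly, if needed, so that $g_0'$ has no zero on $|z|=R'$. It has finitely many zeros $z_i$ in $\mathbb D_{R'}$, and none on $[0,y_1]$. Let $\Omega$ be $\mathbb D_{R'}$ minus the closed discs of small radius $\varepsilon$ about the $z_i$. By the maximum principle, the harmonic measure of $[y_0,y_1]$ in the slit domain $\Omega$ is at least
$$H(z)-\sum_i\frac{\log(2R'/|z-z_i|)}{\log(2R'/\varepsilon)} .$$
At $z=0$ this exceeds $w$ when $\varepsilon$ is small.

On $\overline\Omega$ we have $|g_0'|\ge c_1>0$. Choose $\varepsilon'<R-R'$ so that $|g_0'(y)-g_0'(z)|\le c_1/2$ for $z\in\overline\Omega$ and $|y-z|\le\varepsilon'$. For such points, $|g_0(y)-g_0(z)|\ge c_1|y-z|/2$.

By Rouché's theorem, for $f$ near $f_0$ the equation $g(y)=g_0(z)$ has exactly one root $W_f(z)$ in $|y-z|<\varepsilon'$. Also $|g'|\ge c_1/4$ in that disc. The root is analytic in $z$ and continuous in $f$. If $\varrho$ and $\mathcal U$ are small, then for real $z$ as in (a) the point $g^{-1}\{g_0(z)\}\in[0,1]$ lies in the same disc. It therefore equals $W_f(z)$, which proves (a).

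*General detection.* By (A2), equal curves have the same cure probability $q_0=g_0(0)$. Put
$$\kappa=c(1-u_*)/4,\qquad \eta=\min(\kappa,u_*)/4,\qquad \chi(z)=q_0+z,$$
$$y_0=g_0(u_*)-q_0+4\eta,\qquad y_1=y_0+\kappa .$$
Every $g$ has $g(u_*)\le1-4\kappa$, so $\chi(y_1)\le1-2\kappa$. Convexity of $g_0$ gives $y_0\le2u_*$.

Let $\bar z=1-\kappa/M$, so that $g(\bar z)\ge1-\kappa$. Since $|g|\le1$ on $\mathbb D_1$, Cauchy's estimates give $\varepsilon_1<\kappa/(2M)$, depending only on $c,M,\kappa$, such that $\operatorname{Re}g'\ge c/2$ on the $\varepsilon_1$-neighbourhood of $[0,\bar z]$. This neighbourhood is convex, so $|g(z)-g(z')|\ge c|z-z'|/2$ on it. Its image contains the $2\varepsilon_2$-neighbourhood of $[g(0),g(\bar z)]$, where $\varepsilon_2=c\varepsilon_1/4$.

Let $\Omega$ be the $\varepsilon_2$-neighbourhood of $[0,y_1]$, and let $\mathcal U=\{f:|g(0)-q_0|<\varepsilon_2\}$. Then $W_f=g^{-1}\circ\chi$ satisfies (a).

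Define $\omega_0$ as the infimum, over $0<y_0\le2u_*$, of the resulting harmonic measure at $0$. At the point $\max(0,y_0-\varepsilon_2/2)$ the measure is at least $\omega(1/2,1)$, by comparison with a disc of radius $\varepsilon_2$. Harnack's inequality along the real axis then gives $\omega_0>0$. For $u_*\le1/2$ we can choose $\varepsilon_2$ independently of $u_*$. The same comparison at $0$ gives $\omega_0\ge\omega(2u_*/\varepsilon_2,1)$ for small $u_*$, and this tends to $1$ by (5). ∎

**Lemma 5.** *Let $\mathcal H$ and $w$ be as in Lemma 4, and let $\Theta$ be the corresponding parameter set. There is $\eta>0$ such that the following holds for every sufficiently small fixed $h_*$. For all $\theta,\widetilde\theta\in\Theta$ and all integers $l'\ge0$,*
$$|q(x_0)-\widetilde q(x_0)|\lesssim h_{l'}^\beta+\sum_{l=0}^{l'}h_l^{\beta(1-w)}d_l^{\,w},\qquad d_l=\int_{g_{x_0}(u_*)+3\eta}^1\big|\mathcal A_l^\theta-\mathcal A_l^{\widetilde\theta}\big|\,dv .$$

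*Proof.* Apply Lemma 4 with an admissible exponent $w_1>w$, and take its $\eta$. Write $f_x=(g_x,e_x)$.

*Localisation.* Let $A_f$ be the twice integrated curve of $f$. On the compact set $\mathcal H^2$, consider the continuous function
$$\Psi(f,\widetilde f)=\int_{g(u_*)+3\eta}^1|A_f-A_{\widetilde f}|\,dv .$$
If $\Psi=0$, then $k_{\widetilde f}(v)=k_f(v)<v$ on an interval. That interval lies above both cure probabilities, and the proof of Theorem 1 shows that the curves agree everywhere.

For each zero $(f_0,\widetilde f_0)$ of $\Psi$, take the objects of Lemma 4. Choose $0<\sigma\le\eta/2$ so that the $2\sigma$-balls about $f_0$ and $\widetilde f_0$ lie in $\mathcal U$, and so that $[g_0(0)-\sigma,g_0(0)+\sigma]\subset\chi([-\varrho,\varrho])$. Finitely many products of open $\sigma$-balls cover the zero set. Outside their union, $\Psi\ge2d_*$ for some $d_*>0$.

By Assumption 5(ii) and (A2), we can take $h_*$ so small that, for all $\theta,\widetilde\theta$:

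* $\|f_x-f_{x_0}\|$ is less than each of these finitely many $\sigma$ when $|x-x_0|\le h_*$;
* $|d_0-\Psi(f_{x_0},\widetilde f_{x_0})|\le d_*$.

If $d_0\ge d_*$, the term $l=0$ already gives the claim. Otherwise $(f_{x_0},\widetilde f_{x_0})$ lies in one of the finitely many products. Then $f_x$ and $\widetilde f_x$ belong to the corresponding $\mathcal U$ for all $|x-x_0|\le h_*$. The interval $I=\chi([y_0,y_1])$ lies in $[g_{x_0}(u_*)+3\eta,1]$ and above all their cure probabilities.

*Continuation at each bandwidth.* On $\Omega$, define
$$F_x=e_x\circ W_{f_x}-\widetilde e_x\circ W_{\widetilde f_x}.$$
Differentiate $g_x\circ W_{f_x}=\chi$ implicitly in $x$, and do the same for $\widetilde\theta$. Lemma 4(a), Assumption 5(ii) and Cauchy's estimates show that $F_x(z)$ has $\beta$ derivatives in $x$, uniformly bounded over $z\in\Omega$. Therefore
$$\bar F_l=\int K_{h_l}(x-x_0)F_x\,dx\qquad\text{satisfies}\qquad\sup_\Omega|\bar F_l-F_{x_0}|\lesssim h_l^\beta .$$
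Give every quantity with index $-1$ the value zero, and put $G_l=\bar F_l-\bar F_{l-1}$. Then $\sup_\Omega|G_l|\lesssim h_l^\beta$. This includes $l=0$, because $h_*$ is a constant.

On $I$, let
$$B_l=(\mathcal A_l^\theta-\mathcal A_l^{\widetilde\theta})-(\mathcal A_{l-1}^\theta-\mathcal A_{l-1}^{\widetilde\theta}).$$
By Lemma 4(a), $B_l''=G_l\circ\chi^{-1}$. Hence $\|B_l^{(j)}\|_\infty\lesssim h_l^\beta$ for each fixed $j\ge2$, while $\|B_l\|_1\le d_l+d_{l-1}$.

Choose $j$ with $w_1\{1-3/(j+1)\}\ge w$, and put $a_l=\min\{1,(d_l+d_{l-1})/h_l^\beta\}$. Inequality (A1) gives
$$\max_{[y_0,y_1]}|G_l|\lesssim h_l^\beta a_l^{1-3/(j+1)} .$$
Lemma 4(b) then gives $|G_l(z)|\lesssim h_l^\beta a_l^w$ for $|z|\le\varrho$. Summing over $l$,
$$|F_{x_0}(z)|\lesssim h_{l'}^\beta+\sum_{l=0}^{l'}h_l^{\beta(1-w)}d_l^{\,w},\qquad|z|\le\varrho .$$

*The fixed point.* The number $v^*=\max\{q(x_0),\widetilde q(x_0)\}$ equals $\chi(z^*)$ for some $z^*\in[-\varrho,\varrho]$. By Lemma 4(a), $F_{x_0}(z^*)=k_{x_0}(v^*)-\widetilde k_{x_0}(v^*)$. One of these two terms equals $v^*$. By (A2), $|F_{x_0}(z^*)|\ge c|q(x_0)-\widetilde q(x_0)|$. ∎

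**Proof of Theorems 2(i) and 3.** Take $\eta$ and $h_*$ from Lemma 5, with $M\tau h_*\le\eta$ and $h_*\le\min(x_0,1-x_0)$. Let
$$\mathcal E=\{|\widehat S_{b_0}(\tau)-S(\tau\mid x_0)|\le\eta\}.$$
By Lemma 3, $P(\mathcal E^c)\lesssim n^{-1/2}$. On $\mathcal E$, Assumption 4 gives
$$\sup_{|x-x_0|\le h_*}S(\tau\mid x)\le S(\tau\mid x_0)+\eta\le\widehat v\le g_{x_0}(u_*)+3\eta .$$
The lower bound on $\widehat v$ and Lemma 3 give $E\{D(\theta)\mathbf 1_{\mathcal E}\}\lesssim1$ at the true $\theta$. The upper bound shows that on $\mathcal E$ the pair $(\theta,\widehat\theta)$ has
$$d_l\le(l_n-l+1)^2s_l\{2D(\theta)+1\}.$$
Lemma 5 with $l'=l_n$ now yields
$$E|\widehat q-q(x_0)|\lesssim n^{-\beta/(2\beta+1)}+\sum_{l=0}^{l_n}(l_n-l+1)^2h_l^{\beta(1-w)}\big\{(nh_l)^{-w/2}+\Delta_n^w\big\}.$$

The terms containing $\Delta_n$ sum to $O(n^{-w/2}\log^5n)$. For the others, put $\gamma=\beta(1-w)-w/2$. If $\gamma\ge0$, they sum to $O(n^{-w/2}\log^3n)$. If $\gamma<0$, their sum is at most
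$$n^{-w/2}h_{l_n}^{\gamma}\sum_{i\ge0}(i+1)^22^{\gamma i}\lesssim n^{-\beta/(2\beta+1)} .$$
This proves (4) in both settings. The remaining assertions of Theorem 3 follow from Lemma 4. ∎

### Lower bounds

**Proof of Theorem 2(ii).** Let $X$ be uniform. Independently, let $C$ equal $\tau$ with probability $1/2$ and be uniform on $(0,\tau)$ otherwise. Let $u(t)=1-(1-u_1)t/\tau$ on $[0,\tau]$, where $0<u_1<u_*$.

We use the two-point bound (Tsybakov, 2009, Theorem 2.2). If the Kullback–Leibler divergence between the laws of the sample under two members of $\mathcal P$ stays bounded, then $\mathcal R_n$ is at least a constant times the difference of their cure probabilities.

*The smoothing term.* Take $r=1/2$ and $g_x(z)=q(x)+\{1-q(x)\}z$. Compare $q\equiv1/2$ with
$$q(x)=\tfrac12+\epsilon h^\beta\varphi\{(x-x_0)/h\},\qquad h=n^{-1/(2\beta+1)},$$
where $\varphi$ is smooth with compact support and $\varphi(0)=1$. For small $\epsilon$ both models lie in $\mathcal P$. The observations arise from $(X,N)$ through the same Markov kernel in both models, so the divergence is $O(nh^{2\beta+1})=O(1)$. Hence $\mathcal R_n\gtrsim n^{-\beta/(2\beta+1)}$. This bound would hold even if $N$ were observed.

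*The extrapolation term.* Fix $w>\omega$. By Lemma 2, choose $u_1<u_*$ and $R<R_1<R_2<R_3$ with $\omega_1:=\omega(u_1,R_3)<w$. We construct two models that do not depend on $x$ and have the same survival function on $[0,\tau]$.

**(a) A function that is small on the observed range.** Extend the harmonic measure of $[u_1,1]$ in $\mathbb D_{R_3}$ by the value $1$ on the slit. The result is continuous and superharmonic, and vanishes on the outer circle. By the Riesz decomposition it equals
$$\int\log\left|\frac{R_3^2-yz}{R_3(z-y)}\right|\mu(dy)$$
for a finite positive measure $\mu$ on $[u_1,1]$, of mass $|\mu|$. Choose points $y_{m1},\dots,y_{mm}\in[u_1,1]$ whose empirical measures converge weakly to $\mu/|\mu|$, and put
$$B_m(z)=\prod_{i=1}^m\frac{R_3(z-y_{mi})}{R_3^2-y_{mi}z}.$$
Then $|B_m|\le1$ on $\mathbb D_{R_3}$, and $-|\mu|m^{-1}\log|B_m(0)|\to\omega_1$.

The logarithmic kernel is nonnegative and lower semicontinuous. Applying this along convergent subsequences of maximisers of $|B_m|$ gives
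$$\liminf_{m\to\infty}\Big\{-|\mu|m^{-1}\log\max_{[u_1,1]}|B_m|\Big\}\ge1 .$$
Take $w'\in(\omega_1,w)$ and $m=\lceil|\mu|w'\log n/(2\omega_1)\rceil$. For large $n$,
$$\max_{[u_1,1]}|B_m|\le n^{-1/2},\qquad|B_m(0)|\ge n^{-w/2}.\tag{A5}$$

**(b) The first model.** Take $r=1/2$ and
$$g(z)=(1-\alpha)\frac{1+z}2+\alpha\frac{R_1-1}{R_1-z},$$
with $\alpha\in(0,1/3)$ so small that $g(R)\le R+1$ and $g'(1)\le1$.

**(c) The second model.** Fix a small $\epsilon\le1/8$ and write $\epsilon B_m(z)=\sum_jb_jz^j$. The $b_j$ are real and $|b_j|\le\epsilon R_3^{-j}$. Put
$$\widetilde r=\tfrac12-b_1,\qquad P(z)=z+\sum_{j\ne1}\frac{b_jz^j}{2^{-j}-\widetilde r},\qquad W=\frac{P}{P(1)} .$$
Every denominator in the sum has modulus at least $1/8$. Comparing coefficients gives the exact identity
$$W(z/2)-\widetilde r\,W(z)=\epsilon B_m(z)/P(1).\tag{A6}$$

On each disc smaller than $\mathbb D_{R_3}$ we have $W(z)=z+O(\epsilon)$, uniformly in $m$. For small $\epsilon$, therefore, $W$ has an analytic inverse near $\overline{\mathbb D}_{R_2}$, and $W^{-1}(z)=z+O(\epsilon)$. Define $\widetilde g=g\circ W^{-1}$.

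We check that $\widetilde g$ is a probability generating function. It is real on the real axis, and $\widetilde g(1)=1$. Its only singularity in $\overline{\mathbb D}_{R_2}$ is a simple pole at $\widetilde R_1=W(R_1)\in(R,R_2)$. Thus
$$\widetilde g(z)=(1-\alpha)\frac{1+z}2+\frac{\alpha(R_1-1)W'(R_1)}{\widetilde R_1-z}+\phi(z),$$
where $\phi$ is analytic on $\overline{\mathbb D}_{R_2}$ and is $O(\epsilon)$ on its boundary. The $j$th Taylor coefficient of $\phi$ is $O(\epsilon R_2^{-j})$, uniformly in $j$ and $m$. That of the pole term is at least a fixed positive multiple of $R_2^{-j}$.

So, for a small $\epsilon$ that does not depend on $n$, all coefficients of $\widetilde g$ are positive. We may also arrange
$$\widetilde g(0)\ge\tfrac14,\qquad\widetilde g'(0)\ge\tfrac14,\qquad\widetilde g'(1)\le2,\qquad\widetilde g(R)\le R+2 .$$

Let $\widetilde u(t)=W\{u(t)\}$ on $[0,\tau]$. For small $\epsilon$ it decreases from $1$ to $W(u_1)\in(0,u_*)$. Since $\widetilde g(\widetilde u)=g(u)$, the two models have the same survival function on $[0,\tau]$, with hazard at most $3/\tau$. Both belong to $\mathcal P$ when $c$ is small and $M$ is large, depending only on $R$ and $\tau$.

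**(d) Comparison.** The law of $(X,T,\delta)$ is the same in both models. By (A5) and (A6), uniformly in $u\in[u_1,1]$,
$$\widetilde g\{\widetilde rW(u)\}=\widetilde g\{W(u/2)\}+O(n^{-1/2})=g(u/2)+O(n^{-1/2}).$$
The labelling probabilities of a censored subject therefore differ by $O(n^{-1/2})$. They are bounded away from $0$ and $1$, because $\pi\ge c$ and $u\ge u_1>0$. Hence the divergence between the two samples is bounded.

On the other hand, $W(0)=\epsilon B_m(0)/\{(1-\widetilde r)P(1)\}$, and $g'\ge1/3$ near $0$. By (A5),
$$|\widetilde q-q|=|g\{W^{-1}(0)\}-g(0)|\gtrsim|W(0)|\gtrsim n^{-w/2}.$$
This proves (ii). The final assertions of Theorem 2 follow from (i) and (ii) by taking $w$ close to $\omega$. ∎

## References

Andersen, P. K., Borgan, Ø., Gill, R. D. and Keiding, N. (1993). *Statistical Models Based on Counting Processes*. Springer.

Beirlant, J., Bladt, M. and Van Keilegom, I. (2025). Non-parametric cure models through extreme-value tail estimation. arXiv:2504.00243.

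Beran, R. (1981). Nonparametric regression with randomly censored survival data. Technical report, University of California, Berkeley.

Betensky, R. A. and Schoenfeld, D. A. (2001). Nonparametric estimation in a cure model with random cure times. *Biometrics*, 57, 282–286.

Bladt, M. and Yslas, J. (2026). Cure models: from mixture to matrix distributions. arXiv:2601.19774.

Boag, J. W. (1949). Maximum likelihood estimates of the proportion of patients cured by cancer therapy. *J. R. Stat. Soc. B*, 11, 15–53.

Demanet, L. and Townsend, A. (2019). Stable extrapolation of analytic functions. *Found. Comput. Math.*, 19, 297–331.

Elbers, C. and Ridder, G. (1982). True and spurious duration dependence: the identifiability of the proportional hazard model. *Rev. Econ. Stud.*, 49, 403–409.

Escobar-Bach, M. and Van Keilegom, I. (2019). Non-parametric cure rate estimation under insufficient follow-up by using extremes. *J. R. Stat. Soc. B*, 81, 861–880.

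Hanin, L. and Huang, L.-S. (2014). Identifiability of cure models revisited. *J. Multivariate Anal.*, 130, 261–274.

Karakatsoulis, G. (2024). A generalized mixture cure model incorporating known cured individuals. arXiv:2412.06027.

Laska, E. M. and Meisner, M. J. (1992). Nonparametric estimation and testing in a cure model. *Biometrics*, 48, 1223–1234.

Leslie, P. H. and Davis, D. H. S. (1939). An attempt to determine the absolute number of rats on a given area. *J. Anim. Ecol.*, 8, 94–113.

Li, C.-S., Taylor, J. M. G. and Sy, J. P. (2001). Identifiability of cure models. *Statist. Probab. Lett.*, 54, 389–395.

López-Cheda, A., Cao, R., Jácome, M. A. and Van Keilegom, I. (2017). Nonparametric incidence estimation and bootstrap bandwidth selection in mixture cure models. *Comput. Statist. Data Anal.*, 105, 144–165.

Maller, R. A. and Zhou, S. (1992). Estimating the proportion of immunes in a censored sample. *Biometrika*, 79, 731–739.

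Nirenberg, L. (1959). On elliptic partial differential equations. *Ann. Scuola Norm. Sup. Pisa*, 13, 115–162.

Polyanskiy, Y., Suresh, A. T. and Wu, Y. (2017). Sample complexity of population recovery. *Proceedings of the Conference on Learning Theory*.

Ransford, T. (1995). *Potential Theory in the Complex Plane*. Cambridge University Press.

Rodrigues, J., Cancho, V. G., de Castro, M. and Louzada-Neto, F. (2009). On the unification of long-term survival models. *Statist. Probab. Lett.*, 79, 753–759.

Safari, W. C., López-de-Ullibarri, I. and Jácome, M. A. (2021). A product-limit estimator of the conditional survival function when cure status is partially known. *Biom. J.*, 63, 984–1005. arXiv:2402.07022.

Trefethen, L. N. (2020). Quantifying the ill-conditioning of analytic continuation. *BIT*, 60, 901–915.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

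Wu, Y., Lin, Y., Lu, S.-E., Li, C.-S. and Shih, W. J. (2014). Extension of a Cox proportional hazards cure model when cure information is partially known. *Biostatistics*, 15, 540–554.

Xu, J. and Peng, Y. (2014). Nonparametric cure rate estimation with covariates. *Canad. J. Statist.*, 42, 1–17.

Yakovlev, A. Y. and Tsodikov, A. D. (1996). *Stochastic Models of Tumor Latency and Their Biostatistical Applications*. World Scientific.
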